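# The Evaluation Complexity of Symmetric Linear Complementarity Problems with Few Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many evaluations of $F(x)=Mx+q$ are needed to solve a nonmonotone symmetric complementarity problem to residual $\epsilon$. We assume that $\|M\|\le1$ and that all but a fixed number $r$ of the eigenvalues of $M$ are at least $1/\kappa$. If a solution lies within distance $R$ of the starting point, the cost is $(R/\epsilon)^r$. If the potential of $F$ is bounded below on the orthant, with initial gap $\Delta$, the cost is polylogarithmic for $r=1$ and is $\sqrt\Delta/\epsilon$ for $r=2$. These orders are exact up to logarithmic factors when $\kappa$ is polylogarithmic in the accuracy and at least its squared logarithm, and the dimension is a sufficiently large polynomial in the accuracy. For each fixed $\kappa\ge48$ we obtain polynomial lower bounds whose exponents tend to those above as $\kappa$ grows. The lower bounds are unconditional and apply to all randomized methods.

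**Key words:** *symmetric complementarity problems, derivative-free methods, matrix–vector complexity, lower bounds*

**Mathematics Subject Classification:** *90C33, 90C56, 90C60, 65K15*

## 1 Introduction

The complementarity problem for a map $F:R^n\to R^n$ asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

It is called symmetric if $F'$ is symmetric. A method is derivative-free if it uses only values of $F$.

The classical derivative-free descent methods, such as [11], rely on monotonicity. Li [14] proposed to rely on symmetry instead. For a symmetric problem, one difference quotient approximates the gradient of the Fischer–Burmeister merit function $\Psi$. This leads to conjugate gradient type methods with $\liminf\|\nabla\Psi(x_k)\|=0$, provided that $F'$ is Lipschitz continuous and the initial level set of $\Psi$ is bounded. A stationary point of $\Psi$, however, need not solve (1.1). It remains to ask what it costs to *solve* a symmetric problem once monotonicity is lost.

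We consider affine maps $F(x)=Mx+q$, for which the loss of monotonicity can be counted. Let $\mathcal M(r,\kappa)$ be the set of symmetric matrices of norm at most one with at most $r$ eigenvalues below $1/\kappa$. We call $x$ an *$\epsilon$-solution* if $\|\min(x,F(x))\|\le\epsilon$. This residual agrees with the Fischer–Burmeister residual up to absolute constant factors. Write $f(x)=\frac12x^TMx+q^Tx$, up to an additive constant. Given a starting point $x_0\ge0$, we use one of two assumptions.

**Assumption S.** Problem (1.1) has a solution within distance $R$ of $x_0$. We put $E=R/\epsilon$.

**Assumption B.** We have $f(x_0)-\inf_{x\ge0}f(x)\le\Delta$. We put $E=\sqrt\Delta/\epsilon$.

A method receives $x_0$ and all these parameters. It may evaluate $F$ anywhere in $R^n$, use random numbers, and perform unlimited exact computation. It must return an $\epsilon$-solution with probability at least $2/3$. Its cost is the worst-case number of evaluations. Throughout, $r\ge1$ is fixed, and the constants $c,C>0$ and those in $O(\cdot)$ may depend on $r$.

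Up to logarithmic factors in $n,\kappa,E$, we prove the following bounds. The lower bounds require $\kappa\ge48$ and hold in a dimension polynomial in $E$.

| Problem | Upper bound | Lower bound |
|---|---|---|
| Assumption S, any $r$ | $\sqrt\kappa\,E^r$ | $E^{r/(1+C/\sqrt\kappa)}$ |
| Assumption B, $r=1$ | $\sqrt\kappa$ | — |
| Assumption B, $r=2$ | $\sqrt\kappa\,E$ | $E^{1/(1+C/\sqrt\kappa)}$ |

When $\log^2E\le\kappa\le(\log E)^{O(1)}$, the bounds match up to logarithmic factors. In this range, each negative eigenvalue multiplies the cost under Assumption S by $E$, and exhaustive search of the negative eigenspace is optimal. The hard problems satisfy all the hypotheses of [14]. Hence those hypotheses, together with solvability, permit no evaluation bound polynomial in $E$ and $\log n$. Under Assumption B, polylogarithmic cost survives one negative eigenvalue and fails at two. For the equation $Mx+q=0$, by contrast, a Krylov method removes a fixed number of exceptional eigenvalues at logarithmic cost.

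The closest hardness results concern explicitly given matrices. Quadratic programming with one negative eigenvalue is NP-hard [18]. Finding a KKT point is CLS-complete [10], even with two negative eigenvalues [8]. These results concern computation, which is free in our model, and they give no bound on evaluations.

The known black-box bounds in low dimension [7, 13, 20] hide local features in a nonlinear function. They do not apply to an affine map, where one evaluation can test a superposition of arbitrarily many locations. Matrix–vector lower bounds such as [5, 22] concern linear algebra and convex–concave problems. Our main step, Lemma 4.2, constructs a matrix for which such superpositions are useless.

Section 2 gives the upper bounds, which combine known techniques. Section 3 embeds a piecewise linear function of $r$ variables in a symmetric complementarity problem. Section 4 hides a table in a matrix. Section 5 proves the lower bounds.

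## 2 Two Derivative-Free Algorithms

Let $M\in\mathcal M(r,\kappa)$, with $n>r$ and $\kappa,E\ge2$. Evaluations give both products and potential values, since

$$Mv=F(x_0+v)-F(x_0),\qquad f(x)-f(x_0)=\tfrac12(x-x_0)^T(F(x)+F(x_0)).$$

In this section we normalize $f(x_0)=0$. We first locate the negative eigenspace by a standard randomized Chebyshev iteration; compare [16].

**Procedure 1.** Draw a standard Gaussian $n\times r$ matrix $\Omega$. Let $C_k$ be the Chebyshev polynomial for $[1/\kappa,1]$ of degree $k=\lceil C\sqrt\kappa\log(n\kappa)\rceil$. Return a matrix $U$ with $r$ orthonormal columns whose span contains the range of $C_k(M)\Omega$.

**Lemma 2.1.** *With probability at least $0.9$, we have $M+3UU^T\succeq I/(4\kappa)$.*

*Proof.* Let $V$ contain orthonormal eigenvectors for the $r$ smallest eigenvalues. With probability at least $0.9$, $\|\Omega\|\|(V^T\Omega)^{-1}\|=O(\sqrt n)$. Let $\Pi$ be the spectral projector for the eigenvalues below $1/(2\kappa)$.

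A unit vector $y$ in the range of $\Pi$ equals $C_k(M)y'$, where $y'$ is in that range and $\|y'\|\le2e^{-ck/\sqrt\kappa}$. The vector $\Omega(V^T\Omega)^{-1}V^Ty'$ is $y'$ plus a vector of norm $O(\sqrt n\|y'\|)$ orthogonal to $V$. On the latter, $C_k(M)$ is a contraction. So $y$ is within $(12\kappa)^{-1/2}$ of the range of $U$, and

$$\|\Pi x\|^2\le2\|U^Tx\|^2+\|x\|^2/(6\kappa)\quad\text{for all }x.$$

Now use $x^TMx\ge\|x\|^2/(2\kappa)-\frac32\|\Pi x\|^2$. □

Suppose that this event occurs. For $t\in R^r$ define

$$\psi(t)=\min_{x\ge0}\big\{f(x)+3\|U^T(x-x_0)-t\|^2\big\}, \tag{2.1}$$

and let $x(t)$ be the minimizer. Then $\nabla\psi(t)=6(t-U^T(x(t)-x_0))$. Adding the optimality conditions at $t$ and $t'$ gives

$$\frac{\|x(t)-x(t')\|^2}{4\kappa}+3\big\|t-t'-U^T(x(t)-x(t'))\big\|^2\le3\|t-t'\|^2. \tag{2.2}$$

In particular, $\nabla\psi$ is $6$-Lipschitz.

The point $x(t)$ solves (1.1) for the map $F-U\nabla\psi(t)$, so its residual for $F$ is at most $\|\nabla\psi(t)\|$. The residual is $2$-Lipschitz. It therefore suffices to find $t$ with $\|\nabla\psi(t)\|\le\epsilon/2$ and to compute $x(t)$ within $\epsilon/4$.

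**Procedure 2.** Given $t$, apply the restarted accelerated projected gradient method [17] to (2.1), starting at $x_0$, for $\lceil C\sqrt\kappa\log(\kappa E)\rceil$ steps.

Problem (2.1) has condition number at most $28\kappa$. The objective error after $k$ steps is therefore at most $Ce^{-ck/\sqrt\kappa}\|x_0-x(t)\|^2$.

The first algorithm is a grid search, in the spirit of [19]. The second is the parallel trap of Hollender and Zampetakis [13], with inexact values.

**Algorithm 1.** Run Procedure 1. Apply Procedure 2 at each point of an $\epsilon/12$-net of the ball $\|t\|\le R$. Return the result with the least residual.

**Algorithm 2.**

**Step 0.** Run Procedure 1. Let $\mathcal R\subset R^r$ be the cube of side $32\Delta/\epsilon$ centered at $p=0$. Set $e=\epsilon/8$ and $J=\lceil C\log E\rceil$. Write $\hat\psi$ for the values returned by Procedure 2.

**Step 1.** If $\operatorname{diam}\mathcal R\le\epsilon/24$, return the computed $x(p)$. Otherwise let $\ell$ be the length of a longest side. Cover the two cross-sections that trisect this side by grids with cells of diameter at most $\varrho=c\sqrt{\epsilon\ell}/J$.

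**Step 2.** Among $p$ and the grid points $g$ with $\hat\psi(g)+e\|g-p\|\le\hat\psi(p)$, take one with least $\hat\psi$ as the new $p$.

**Step 3.** Discard the third of $\mathcal R$ beyond the cross-section farther from $p$. Increase $e$ by $\epsilon/(8J)$ and go to Step 1.

**Theorem 2.2.** *Under Assumption S, Algorithm 1 returns an $\epsilon$-solution with probability at least $0.9$, using*

$$O\big(\sqrt\kappa\,[\log n+E^r\log(\kappa E)]\big)$$

*evaluations. Under Assumption B, the same holds for Algorithm 2 with*

$$O\big(\sqrt\kappa\,[\log n+E^{r-1}\log^{r+1}(\kappa E)]\big)$$

*evaluations.*

*Proof.* Under Assumption S, let $x^*$ be the given solution and put $t^*=U^T(x^*-x_0)$. Then $x(t^*)=x^*$ and $\nabla\psi(t^*)=0$. So one of the $O(E^r)$ net points has $\|\nabla\psi\|\le\epsilon/2$. By (2.2), $\|x(t)-x_0\|=O(\sqrt\kappa R)$ on the net, and Procedure 2 is accurate enough.

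Under Assumption B, strong convexity gives $\|x(t)-x_0\|^2\le8\kappa(\Delta+3\|t\|^2)$. On the initial cube, Procedure 2 thus computes $x(t)$ within $\epsilon/4$ and $\psi(t)$ within $\beta=c\epsilon^2/J$. There are at most $J$ rounds, so $e\le\epsilon/4$. We show that

$$\psi(t)+e\|t-p\|>\hat\psi(p)+\beta\qquad\text{for all }t\in\partial\mathcal R \tag{2.3}$$

holds throughout. Initially the left side is at least $\Delta$ and the right side is at most $2\beta$.

By the triangle inequality, Step 2 preserves (2.3). Afterwards every grid point satisfies $\hat\psi(g)+e\|g-p\|\ge\hat\psi(p)$, since otherwise it would have been a better candidate. A point $t$ of the new face is a convex combination of the corners of its grid cell. Hence

$$\psi(t)+e\|t-p\|\ge\hat\psi(p)-\beta-3\varrho^2-e\varrho .$$

Since $\|t-p\|\ge\ell/6$, increasing $e$ adds at least $\epsilon\ell/(48J)$ to the left side. For small $c$ this exceeds $2\beta+3\varrho^2+e\varrho$, because $\ell\ge\epsilon/(24\sqrt r)$. This proves (2.3).

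By (2.3), the function $\psi+e\|\cdot-p\|$ has an interior minimizer on $\mathcal R$, and there $\|\nabla\psi\|\le e$. At termination we get $\|\nabla\psi(p)\|\le\epsilon/2$. Each round calls Procedure 2 at $O((JE)^{r-1})$ points. □

## 3 Complementarity Problems that Evaluate a Network

A *network* of depth $D$ computes a function $h:R^r_+\to R$ by

$$z^1=A_1t+b_1,\qquad z^j=A_j|z^{j-1}|+b_j\quad(2\le j\le D),\qquad h(t)=A_{D+1}|z^D|+b_{D+1}.$$

Absolute values are taken entrywise. We use three elementary operations.

- A quantity $s$ that is bounded below is *carried* to the next layer as $|s+b|-b$, with $b$ chosen so that $s+b\ge1$.
- Maxima and minima are computed as $\frac12(s+s'\pm|s-s'|)$.
- The distance from $s$ to an arithmetic progression, on a range of $k$ periods, is computed by $O(1+\log k)$ *folds* $s\mapsto|s-b|$. Each fold halves the range.

**Definition 3.1.** A *$\tau$-gradient* of a network at $t$ is a vector obtained from the chain rule by assigning a slope in $[-1,1]$ to each absolute value. The true slope must be used whenever the argument exceeds $\tau$ in modulus.

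Fearnley et al. [10] simulate circuits by quadratic programs, with a similar notion of perturbed gradient. We need in addition that the convex part of the program be well conditioned. For this we view the network as a monotone problem, as in [21] and [15], and penalize its complementarity gap.

**Lemma 3.2.** *Let $h$ be computed by a network with $\|A_j\|\le a_j$, where $a_j\ge1$. For $\kappa\ge48$ and $0<\tau\le1$, put*

$$\delta=\sqrt{12/\kappa},\qquad \Lambda=(1-\delta)^{-D}\prod_ja_j,\qquad \alpha=\frac{\tau\delta^3}{24\Lambda^2}.$$

*There is a quadratic $f$ in $x=(t,u,v)$, with Hessian $M\in\mathcal M(r,\kappa)$ and $\|M\|\le11/12$, that has the following properties.*

*(a) The function $\psi(t)=\min_{u,v\ge0}f(t,u,v)$ is continuously differentiable and satisfies $h-\tau\le\psi/\alpha\le h$. The vector $\nabla\psi(t)/\alpha$ is a $\tau$-gradient at $t$.*

*(b) Evaluating the network gives a point $\hat x(t)\ge0$ with $f(\hat x(t))=\alpha h(t)$. The map $\hat x$ is $\sqrt\kappa$-Lipschitz, and $\hat x(t)$ is within distance one of the minimizing point in (a).*

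*(c) Let $x$ be an $\epsilon$-solution for $F=\nabla f$, and let $(t,u,v)=(x-F(x))_+$. Then $(u,v)$ is within $2\kappa\epsilon$ of the minimizer in (a). Moreover, for each $j$,*

$$\partial_j\psi(t)\ge-4\kappa\epsilon,\qquad\text{and}\qquad|\partial_j\psi(t)|\le4\kappa\epsilon\ \text{ if }t_j>0. \tag{3.1}$$

*Proof.* Multiply layer $j$ by $(1-\delta)^j/(a_1\cdots a_j)$, which is at least $1/\Lambda$, and stack the layers. The resulting vector $z(t)$ solves

$$z=B|z|+Wt+b,\qquad\|B\|\le1-\delta,\quad\|W\|\le1.$$

Also $h(t)=\Lambda\,\ell^T|z(t)|+b_{D+1}$ with $\|\ell\|\le1$. Put $z=u-v$, $y=u+v$ and $\eta=\tau\delta^2/(2\Lambda)$, and define

$$f=\frac\delta{12}\Big[\frac1\delta\|z-By-Wt-b\|^2+2u^Tv+\eta\,\ell^Ty\Big]+\alpha b_{D+1}. \tag{3.2}$$

The Hessian of the bracket has norm at most $10/\delta+2\le11/\delta$. Consider a direction in $(u,v)$ and write $w=z-By$. Then $\|z\|^2\le(1-\delta)\|y\|^2+\|w\|^2/\delta$, so the Hessian form of the bracket satisfies

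$$\frac2\delta\|w\|^2+\|y\|^2-\|z\|^2\ge\delta\|y\|^2+\frac{\|w\|^2}\delta\ge\frac\delta2(\|y\|^2+\|z\|^2)=\delta\|(u,v)\|^2 .$$

The $(u,v)$ block of $M$ is therefore at least $I/\kappa$. By interlacing, $M\in\mathcal M(r,\kappa)$. The minimizer in (a) is unique, and $\psi$ is continuously differentiable.

At this minimizer put $\pi=\frac2\delta(z-By-Wt-b)$ and $\nu=\eta\ell-B^T\pi$. The optimality conditions are

$$0\le u\perp\pi+\nu+2v\ge0,\qquad0\le v\perp-\pi+\nu+2u\ge0.$$

There are three cases for an index $i$.

- If exactly one of $u_i,v_i$ is positive, then $\pi_i=-\operatorname{sign}(z_i)\nu_i$ and $y_i=|z_i|$.
- If both vanish, then $|\pi_i|\le\nu_i$.
- If both are positive, then $z_i=\pi_i$ and $y_i=-\nu_i>|z_i|$.

Thus $\pi=-\Theta\nu$ for a diagonal matrix $\Theta$ with entries in $[-1,1]$, and $\Theta_{ii}=\operatorname{sign}z_i$ whenever $|z_i|>|\nu_i|$. In every case $0\le y_i-|z_i|\le|\nu_i|$.

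From $\nu=\eta\ell+B^T\Theta\nu$ we get $\|\nu\|\le\eta/\delta$. Since $z=B|z|+Wt+b+B(y-|z|)+\delta\pi/2$, it follows that

$$\|z-z(t)\|\le\eta/\delta^2,\qquad\big\|y-|z(t)|\big\|\le2\eta/\delta^2=\tau/\Lambda. \tag{3.3}$$

Hence $\Theta_{ii}=\operatorname{sign}z_i(t)$ whenever $|z_i(t)|>\tau/\Lambda$. Furthermore,

$$\nabla\psi(t)=-\tfrac\delta{12}W^T\pi=\alpha\Lambda\,W^T\Theta(I-B^T\Theta)^{-1}\ell .$$

This is $\alpha$ times the chain rule expression for $h$ with slopes $\Theta$, so $\nabla\psi/\alpha$ is a $\tau$-gradient.

Let $\hat x(t)=(t,z(t)_+,(-z(t))_+)$. The first two terms in the bracket of (3.2) are nonnegative on the orthant and vanish at $\hat x(t)$. Together with (3.3), and the fact that $z(t)$ is $1/\delta$-Lipschitz, this proves (a) and (b).

For (c), the point $(x-F(x))_+$ solves (1.1) exactly for the map $F-e$, where $e=(I-M)\min(x,F(x))$ and $\|e\|\le2\epsilon$. Strong convexity puts $(u,v)$ within $2\kappa\epsilon$ of the minimizer. The $t$ block of $F-e$ then differs from $\nabla\psi(t)$ by at most $2\kappa\epsilon+2\epsilon$. □

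Given a large parameter $N$, call a network *tame* if it has depth $O(\log N)$ and width $N^{O(1)}$, and if all its matrices have norm at most one, except for $O(1)$ matrices of norm $O(\log N)$. Tameness is preserved when a bounded number of networks are composed or placed side by side. For a tame network and fixed $\tau$,

$$1/\alpha\le(\kappa\log N)^CN^{C/\sqrt\kappa}. \tag{3.4}$$

## 4 Hiding a Table in a Matrix

We encode a set $S\subset\{1,\dots,m\}$ of *marked* indices in a random matrix $G$. A tame network containing $G$ will be able to read each mark. Products with $G$ and $G^T$, however, will reveal only logarithmically many marks per product. The construction combines a periodic modulation of the Gaussian density, as in continuous LWE [6], with the Forrelation distribution [1].

Let $m$ be a large power of two, and put

$$d=m^{36},\qquad\omega^2=32\ln d.$$

Let $H$ be the orthogonal Hadamard matrix of order $d$. For $Y\sim N(0,I_d)$ let $a=(\sin Y,\sin HY)\in[-1,1]^{2d}$, with sines taken entrywise. Define the positive function

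$$\mathcal L(x)=\mathbb E_a\prod_{i=1}^{2d}(1+a_i\sin\omega x_i),\qquad x\in R^{2d}.$$

For each $a$, the product is a probability density with respect to $N(0,I_{2d})$.

Let $X$ be a $2d\times m$ matrix with independent columns. Column $X_j$ is standard Gaussian if $j\notin S$. It has density $\mathcal L$ with respect to the standard Gaussian law if $j\in S$. With an independent standard Gaussian matrix $Z$, put

$$G=X+Z/\omega .$$

**Lemma 4.1.** *Let $P$ be an orthogonal projector of rank at most $m$. Let $x$ be Gaussian with any mean and with covariance $s(I-P)$, where $s\ge1/2$. For large $m$, we have $|\mathbb E\mathcal L(x)-1|\le m^{-3}$.*

*Proof.* Write $\hat a(I)=\mathbb E\prod_{i\in I}a_i$. We first show that

$$|\hat a(I)|\le m^{-7|I|}\qquad\text{for }1\le|I|\le m^2. \tag{4.1}$$

The vector $(Y,HY)$ has unit variances, and its off-diagonal covariances $\Sigma_{ij}$ are at most $d^{-1/2}$ in modulus. Expanding the sines gives

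$$|\hat a(I)|\le\Big|\mathbb E_\varsigma\Big[e^{-Q(\varsigma)}\prod_{i\in I}\varsigma_i\Big]\Big|,\qquad Q(\varsigma)=\sum_{i<j}\Sigma_{ij}\varsigma_i\varsigma_j,$$

where $\varsigma$ is uniform on $\{-1,1\}^I$. Here $|Q|\le m^{-14}/2$. The powers $Q^l$ with $2l<|I|$ contribute nothing, and summing the remaining terms of the exponential series gives (4.1).

For $k\in\{-1,0,1\}^{2d}$, let $|k|$ be the size of its support. Expanding the sines in $\mathcal L$ gives

$$|\mathbb E\mathcal L(x)-1|\le\sum_{k\ne0}2^{-|k|}\,|\hat a(\operatorname{supp}k)|\;d^{-8\|(I-P)k\|^2}. \tag{4.2}$$

Consider first $|k|\le m^2$. Call $i$ heavy if $P_{ii}>1/(4m^2)$. There are at most $4m^3$ heavy indices. Let $k'$ be the part of $k$ outside them. Then $\|Pk'\|\le|k'|/(2m)$ and $\|Pk\|\le m$, so $\langle(I-P)k,k'\rangle\ge|k'|/2$. Hence $\|(I-P)k\|^2\ge|k'|/4$. By (4.1), these terms contribute at most

$$(1+m^{-7})^{4m^3}(1+d^{-2})^{2d}-1=O(m^{-4}).$$

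For $|k|>m^2$, take a $1$-net of the ball of radius $\sqrt{2d}$ in the range of $P$, with at most $d^m$ points. Each $k$ has a net point $y$ with $\|k-y\|^2\le\|(I-P)k\|^2+1$. For fixed $y$, at most one integer is closer than $1/2$ to $y_i$, so

$$\sum_kd^{-8\|k-y\|^2}\le(1+2d^{-2})^{2d}\le2.$$

These terms contribute at most $2^{1-m^2}d^{m+8}=o(m^{-4})$ to (4.2). □

A *membership query* asks whether a given index belongs to $S$.

**Lemma 4.2.** *Suppose that an algorithm adaptively requests $K\le m$ products of the form $Gv$ or $G^Tw$. It can be simulated with at most $\omega^2K$ membership queries and no other access to $S$ or $G$. For every $S$, the two output distributions differ by $O(1/m)$ in total variation.*

*Proof.* Fix the random numbers of the algorithm. Let $V_k$ have orthonormal columns spanning the vectors $v$ among the first $k$ requests. Let $P_k$ project onto the span of the vectors $w$ among them. Put

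$$T_k=\{j:\|V_k^Te_j\|^2>\omega^{-2}\}.$$

These sets increase with $k$, and $|T_K|\le\omega^2K$. The set $T_k$ is known before the $k$th answer is given.

Let $p_S^k$ be the density of the first $k$ answers under the marking $S$, relative to their law under the empty marking. Then

$$p_S^k=\mathbb E_\emptyset\Big[\prod_{j\in S}\mathcal L(X_j)\ \Big|\ \text{the first }k\text{ answers}\Big].$$

Each request is determined by earlier answers. The conditional law here is therefore the Gaussian law of $(X,Z)$ given $GV_k$ and $P_kG$, with $V_k$ and $P_k$ treated as fixed.

Take $j\in S\setminus T_k$. Condition further on the other columns of $X$, on $P_kX_j$, and on $P_kZ$. The only remaining observation is

$$(I-P_k)\big(X_je_j^TV_k+ZV_k/\omega\big).$$

So $X_j$ is conditionally Gaussian with covariance $s(I-P_k)$, where

$$s=(1+\omega^2\|V_k^Te_j\|^2)^{-1}\ge1/2.$$

Lemma 4.1 gives $|p_S^k/p_{S\setminus\{j\}}^k-1|\le m^{-3}$. Removing marks one at a time, we obtain

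$$p_S^k/p_{S'}^k=1+O(m^{-2})\qquad\text{whenever }S\cap T_k\subset S'\subset S. \tag{4.3}$$

At request $k$, the simulator learns $S_k=S\cap T_k$. It draws the answer from the conditional law under the marking $S_k$, given the earlier answers. Relative to the empty marking, this law has density $p_{S_k}^k/p_{S_k}^{k-1}$, while the true conditional density is $p_S^k/p_S^{k-1}$. By (4.3), their ratio is $1+O(m^{-2})$, uniformly in the answers. Multiplying over $k\le m$ proves the lemma. □

Now let $N$ be a large power of two, with $N^r\le m\le CN^r$. Consider a grid of $N^r$ axis-parallel cubes of fixed side length, assigned to distinct columns of $G$. The *core* of a cube is the concentric cube with half its side length.

**Lemma 4.3.** *There is a network $\chi$ that depends on $G$ only through one multiplication by $G/\sqrt d$, with the following property. For every $S$, with probability $1-O(1/m)$, the network is tame, $\chi\ge1$ on the cores of the marked cubes, and $\chi\le-1$ outside the interiors of the marked cubes.*

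*Proof.* Given the vectors $a$ used for the marked columns, the entries of $G$ are independent. They have means at most $1/d$ in modulus, second moments $1+\omega^{-2}$, and bounded fourth moments. Thus

$$\mathbb E\big\|G^TG/(2d)-(1+\omega^{-2})I\big\|_F^2=O(m^2/d),$$

and $\|G\|\le3\sqrt d$ except with probability $O(m^2/d)$. We choose all biases and norm bounds so that they are valid for every such $G$. After an affine change of variables, the grid fills $[0,4N]^r$. The network has three stages.

*Locating the cube.* Clip each coordinate to $[0,4N]$. For an interval $[l,l+L]$, call the value of the coordinate minus $l$, clipped to $[0,L]$, its ramp. If $w$ is this ramp minus $L/2$, then the ramps of the two halves are $L/2+\min(w,0)$ and $\max(w,0)$. They are obtained by the isometry $w\mapsto(w,w)/\sqrt2$, one absolute value, one carry, and an orthogonal matrix, as in the sorting networks of [2].

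After $\log_2N$ such layers we have the ramps $w_i$ of all intervals of length four. The numbers $\min(1,2-|w_i-2|)$ form a nonnegative vector with at most one nonzero entry.

Two such vectors $\lambda e_i\in R^p$ and $\lambda'e_j\in R^{p'}$ can be merged. With orthogonal Hadamard matrices $H_p$ and $H_{p'}$, form

$$y=\lambda H_pe_i\otimes\mathbf 1/\sqrt{p'},\qquad y'=\mathbf 1/\sqrt p\otimes\lambda'H_{p'}e_j .$$

Then $\frac12(|y+y'|-|y-y'|)=\min(\lambda,\lambda')\,H_pe_i\otimes H_{p'}e_j$. An orthogonal matrix maps this to $\min(\lambda,\lambda')\,e_i\otimes e_j$.

After $r-1$ merges we have $\varphi e_j$, where $j$ is the cube containing $t$ and $0\le\varphi\le1$. Here $\varphi=1$ on the core, and $\varphi=0$ outside the interiors of the cubes.

*Reading the column.* Multiply by $G/\sqrt d$. Let $\zeta(s)=\arcsin(\sin s)$ be the triangle wave. One multiplication by $\omega$ and $O(\log d)$ folds produce $\xi/\sqrt d$, where

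$$\xi=(\xi',\xi'')=\zeta(\omega\varphi G_j)\in R^d\times R^d .$$

*Testing the column.* Put $\Gamma=\langle H\xi',\xi''\rangle/d$. Since $\|H\xi'\|^2=O(d)$, clipping the entries of $H\xi'$ to $[-b,b]$ changes $\Gamma$ by $O(1/b)$. A product is a difference of two squares. On a bounded interval, a square is uniformly approximated by a constant plus a finite combination of absolute values.

A fixed small network therefore approximates each clipped product $(H\xi')_i\xi_i''$. Apply it to each coordinate, with biases divided by $\sqrt d$, and sum with the unit vector $\mathbf 1/\sqrt d$. This gives $\hat\Gamma$ with $|\hat\Gamma-\Gamma|\le0.005$. Set $\chi=100(\hat\Gamma-0.02)$. The resulting network is tame.

It remains to estimate $\Gamma$. For an unmarked column and fixed $\varphi$, the entries of $\xi$ are independent, bounded and centered. So $\Gamma$ has mean zero and variance $O(1/d)$. When $\|G\|\le3\sqrt d$, it is $O(\omega)$-Lipschitz in $\varphi$. Chebyshev's inequality on a grid of $O(\omega)$ values gives $\Gamma\le0.005$ for all $\varphi\in[0,1]$, except with probability $O(\omega/d)$.

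For a marked column and $\varphi=1$, we have $\mathbb E[\xi\mid a]=c_\omega a$. Here $c_\omega=\mathbb E[\sin(\omega g)\zeta(\omega g+g')]$ for independent standard normal $g,g'$. The first sine coefficient of $\zeta$ is $4/\pi$, so $c_\omega\to2/(\pi\sqrt e)>1/3$ as $\omega\to\infty$. Given $a$, the variance of $\Gamma$ is $O(1/d)$ and its mean is

$$c_\omega^2\,\langle H\sin Y,\sin HY\rangle/d .$$

This function of $Y$ is $O(d^{-1/2})$-Lipschitz, so its variance is $O(1/d)$ by the Gaussian Poincaré inequality. Its expectation is

$$\frac{c_\omega^2}{e\,d}\sum_{i,l}H_{il}\sinh H_{il}\ge\frac1{9e}>0.04 .$$

Hence $\Gamma\ge0.035$ except with probability $O(1/d)$. A union bound over the columns completes the proof. □

## 5 Lower Bounds

We apply Lemma 3.2 to networks that contain a bounded number of copies of $\chi$. By (3.2), one evaluation of $F$ requires $O(1)$ products with $G$ and $G^T$. So does the computation of a starting point $\hat x(t_0)$, and of the vector $t$ in Lemma 3.2(c). The other data given to the method do not depend on $G$.

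A method with $K\le cm$ evaluations can therefore be simulated, by Lemma 4.2, with $O((K+1)\log N)$ membership queries. On the exceptional event of Lemma 4.3, we stop the method after $K$ evaluations and count the run as a failure. For large $N$, these two losses reduce a success probability of $2/3$ to no less than $1/2$.

**Theorem 5.1.** *For each $r\ge1$ there is a constant $C$ with the following property. Let $\kappa\ge48$ and $E\ge C$. In some dimension $n\le E^C$, every randomized method for problems with $M\in\mathcal M(r,\kappa)$ that satisfy Assumption S needs at least*

$$E^{\,r/(1+C/\sqrt\kappa)}\big/\log^CE$$

*evaluations. This remains true if all level sets of the residual are required to be bounded.*

*Proof.* Take the grid on $[0,4N]^r$, let $m=N^r$, and mark one cube uniformly at random. Apply Lemma 3.2 with $\tau=1/10$ to

$$h(t)=-t_1/10-\max(\chi(t),0).$$

Outside the interior of the marked cube we have $\chi\le-1$, so the only $\tau$-gradient there is $-e_1/10$. The value of $h$ at the center of that cube is at least $0.8$ below all its values on the boundary. By Lemma 3.2(a), the value of $\psi$ at the center is at least $0.7\alpha$ below its boundary values.

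Subtract $\frac\beta2\|t\|^2$ from $f$, and hence from $\psi$, where $\beta=c\alpha/N^2$. For small $c$, the Hessian stays in $\mathcal M(r,\kappa)$, part (c) of Lemma 3.2 still holds, and $\psi$ has a minimizer in the interior of the marked cube. This minimizer gives an exact solution of (1.1). By Lemma 3.2(b), the solution lies within distance $R=O(\sqrt\kappa N)$ of $x_0=\hat x(0)$.

The gradient of the original $\psi$ is bounded. After the subtraction, (3.1) therefore bounds $t$ on each level set of the residual. Parts (b) and (c) then bound the other variables. So all these level sets are bounded.

Let $\epsilon=\alpha/(50\kappa)$. Outside the interior of the marked cube, $\partial_1\psi\le-\alpha/10<-4\kappa\epsilon$. By (3.1), every $\epsilon$-solution identifies the marked cube. Finding a uniformly random mark with probability $1/2$ takes at least $m/2-1$ membership queries. Thus $K\ge cN^r/\log N$.

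It remains to choose $N$. Scaling $q$ and $x_0$ scales $R$ and $\epsilon$ together, and $R$ may always be enlarged. By (3.4), it suffices that

$$(\kappa\log N)^CN^{1+C/\sqrt\kappa}\le E. \tag{5.1}$$

If $\kappa\le\log^2E$, the largest power of two satisfying (5.1) gives the stated bound. If $\kappa>\log^2E$, use the subclass with $\kappa=\log^2E$. Then $N^{C/\sqrt\kappa}=O(1)$, and we obtain $E^r/\log^CE$. In both cases the dimension is $N^{O(1)}$. □

Under Assumption B, a descent path always leads to an approximate solution, so we must hide a whole path. This idea goes back to Vavasis [20].Let $N=2^J$. Give each dyadic subinterval of $[0,N]$, of length $1,2,\dots,N/2$, an independent slope uniform on $[-1/J,1/J]$. Let $\gamma_i$ be the integer part of the integral over $[0,i]$ of the sum of these slopes. Then $\gamma_0=0$ and $|\gamma_{i+1}-\gamma_i|\le1$. Put

$$S=\{(i,\gamma_i):0\le i\le N\}.$$

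This is an unpredictable path in the sense of [4, 12]. Bubeck and Mikulincer [7] used such paths for a bound like the next one. We include a direct proof.

**Lemma 5.2.** *An algorithm that queries $(N,\gamma_N)$ with probability at least $1/2$ needs at least $N/(250J^3)$ membership queries.*

*Proof.* We may assume that the algorithm is deterministic and makes at most $K$ queries. Its *record* is the largest first coordinate of a point of $S$ that it has queried, initially zero. A jump of the record has *scale* $k\in\{1,2,4,\dots,N/2\}$ if its length lies in $[2k,4k)$.

Fix $k$, and consider the blocks $I_b=(bk,(b+1)k]$ with $b\ge1$. Before a jump of scale $k$ lands in $I_b$, the record is at most $(b-1)k$. Until that jump, the run agrees with a fictitious run in which all queries beyond $(b-1)k$ receive negative answers. The fictitious run does not depend on the slope assigned to $I_{b-1}$. Each of its queries in $I_b$ therefore belongs to $S$ with probability at most $J/(2k)$.

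Call $I_b$ lucky if one of the first $\lfloor k/(20J^2)\rfloor$ such queries belongs to $S$. This has probability at most $1/(40J)$. Each block receives at most one jump of scale $k$. So the jumps into lucky blocks have expected total length at most $N/(10J)$.

A jump into any other block requires at least $k/(20J^2)$ actual queries in that block. These jumps have total length at most $80J^2K$. Sum over the $J$ scales and add the jumps of length one. The expected final record is at most $N/10+81J^3K$, and it must be at least $N/2$. □

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge48$ and $E\ge C$. In some dimension $n\le E^C$, every randomized method for problems with $M\in\mathcal M(2,\kappa)$ that satisfy Assumption B needs at least*

$$E^{\,1/(1+C/\sqrt\kappa)}\big/\log^CE$$

*evaluations.*

*Proof.* For $t\in R^2_+$ write $s=t_1$ and $w=t_2-2N$. Put $\sigma=1/(4N)$ and define

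$$\rho_i=2|s-i|+|w-\gamma_i|,\qquad\rho=\min_i\rho_i,\qquad T=\max(0,10-\rho),$$

$$h(t)=\max\big\{-1-\sigma s,\ \ \sigma(s+|w|/8)-T\big\}. \tag{5.2}$$

The background slopes toward the start of a trench, and the floor of the trench slopes toward its far end.

*The network.* Split $\mathbb Z^2$ into its $44^2$ residue classes modulo $44$. For each class $k$, take a grid of squares of side $44$, centered at points of the class and including all those in $[0,N]\times[-N,N]$. Mark a square if its center is in $S$. Assign all squares to distinct columns of one matrix $G$, with $m=2^{11}N^2$, and let $\chi_k$ be the networks of Lemma 4.3.

Clip $t$ from above at $8N$. By folding each coordinate, compute the minimum $d_k$ of $2|s-i|+|w-j|$ over the points $(i,j)$ of class $k$. Put

$$T_k=\min(10-d_k,\ 11\chi_k).$$

Suppose that $\rho_i\le11$ for a path point of class $k$. Then $t$ is in the core of its square, so the first argument is the smaller by at least one, and $T_k=10-\rho_i$. If there is no such point, then $T_k\le-1$. Thus $T=\max(0,\max_kT_k)$, and $h$ is computed by a tame network.

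Take $\tau=1/(10\cdot44^2)$. A $\tau$-gradient of this iterated maximum is a convex combination of $\tau$-gradients of arguments within $0.1$ of $T$.

*The walls of the trench.* Suppose that $s\le N$ and $6\le\rho\le11$. Let $i_0$ be an integer nearest to $s$. Then $|w-\gamma_{i_0}|\ge5$. If $\rho_i\le\rho+0.1$, then

$$2|i-i_0|-1+|w-\gamma_i|\le1.1+|w-\gamma_{i_0}|\le1.1+|w-\gamma_i|+|i-i_0|.$$

So $|i-i_0|\le2$. Hence $|w-\gamma_i|\ge3$, and $w-\gamma_i$ has the sign $\varsigma$ of $w-\gamma_{i_0}$.

The folds that compute $|w-\gamma_i|$ have kinks only on $\gamma_i+22\mathbb Z$, so they receive their true slopes. Every $\tau$-gradient of $-T$ therefore has the form

$$\lambda(b,\varsigma),\qquad|b|\le2,\quad0\le\lambda\le1,\quad\text{with }\lambda=1\text{ if }T>0.1. \tag{5.3}$$

*Approximate solutions.* Apply Lemma 3.2 and take $\epsilon=\alpha\sigma/(400\kappa)$. An $\epsilon$-solution yields a point $t\ge0$ and a $\tau$-gradient $g$ such that

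$$g_j\ge-\sigma/100,\qquad\text{and}\qquad|g_j|\le\sigma/100\ \text{ if }t_j>0. \tag{5.4}$$

We claim that $s>N$ and $\rho\le11$. Let $\theta\in[-1,1]$ be the slope assigned to $|w|$.

If $\rho>11$, then $g=\sigma(1,\theta/8)$. Condition (5.4) forces $s=0$. Then $|w|>11$ and $g_2=\sigma\operatorname{sign}(w)/8$, which violates (5.4).

Now let $\rho\le11$ and $s\le N$. Then $t_2>0$, so $|g_2|\le\sigma/100$. Also $0\le\sigma(s+|w|/8)\le1$, and the first argument in (5.2) lies in $[-2,-1]$. There are three cases.

(i) If $\rho<6$, the first argument in (5.2) is the larger by at least one. So $g=(-\sigma,0)$, which violates (5.4).

(ii) If $\rho\ge6$ and $T>0.1$, then (5.3) gives, for some $\mu\in[0,1]$,

$$g=(1-\mu)(-\sigma,0)+\mu(\sigma+b,\ \sigma\theta/8+\varsigma).$$

The bound on $g_2$ yields $\mu\le\sigma/50$. Then $g_1\le-\sigma+3\mu<-\sigma/2$, which violates (5.4).

(iii) If $T\le0.1$, then $g=(\sigma+\lambda b,\ \sigma\theta/8+\lambda\varsigma)$. The bound on $g_2$ yields $\lambda\le\sigma/4$. So $g_1\ge\sigma/2$, which forces $s=0$. But then $i_0=0$ and $\theta=\varsigma$, so $|g_2|\ge\sigma/8$. This is again a contradiction.

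The claim follows. It implies $|w-\gamma_N|\le11$, so at most $23$ further membership queries reach $(N,\gamma_N)$. Lemmas 4.2 and 5.2 now give $K\ge cN/\log^4N$.

Finally, start at $x_0=\hat x(0,2N)$. There $h=-1$, and everywhere $h\ge-10$. By Lemma 3.2, Assumption B holds with $\Delta=10\alpha$. Hence $\sqrt\Delta/\epsilon=O(\kappa N/\sqrt\alpha)$. Scaling $q$ and $x_0$ scales $\sqrt\Delta$ and $\epsilon$ together, so we may choose $N$ by (5.1) as before. □

**Remark 5.4.** (i) In both constructions, deleting the first $r$ rows and columns of $M$ leaves a matrix that is at least $I/\kappa$. The lower bounds thus hold even if the method is told which variables cause the nonmonotonicity.

(ii) We do not determine the exact exponents for fixed $\kappa$, or whether the factor $\sqrt\kappa$ in Theorem 2.2 is necessary.

(iii) Under Assumption B with $r\ge3$, Theorem 5.3 still applies, and the projected gradient method [3] uses $O(E^2)$ evaluations. We leave this gap open.

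## References

[1] S. Aaronson and A. Ambainis, Forrelation: a problem that optimally separates quantum from classical computing, *SIAM J. Comput.* 47 (2018).

[2] C. Anil, J. Lucas and R. Grosse, Sorting out Lipschitz function approximation, in *Proc. ICML*, 2019.

[3] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[4] I. Benjamini, R. Pemantle and Y. Peres, Unpredictable paths and percolation, *Ann. Probab.* 26 (1998).

[5] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, in *Proc. COLT*, 2020.

[6] J. Bruna, O. Regev, M.J. Song and Y. Tang, Continuous LWE, in *Proc. STOC*, 2021.

[7] S. Bubeck and D. Mikulincer, How to trap a gradient flow, in *Proc. COLT*, 2020.

[8] *The computational landscape of constrained cubic regularization and quadratic programming*, arXiv:2612.28880, 2026.

[9] R.W. Cottle, J.S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

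[10] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, in *Proc. STOC*, 2024; arXiv:2311.13738.

[11] C. Geiger and C. Kanzow, On the resolution of monotone complementarity problems, *Comput. Optim. Appl.* 5 (1996) 155–173.

[12] O. Häggström and E. Mossel, Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions, *Ann. Probab.* 26 (1998).

[13] A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, in *Proc. COLT*, 2023.

[14] Q. Li, Derivative-free conjugate gradient type methods for symmetric complementarity problems, *Pac. J. Optim.* 9 (2013) 493–509.

[15] O.L. Mangasarian and R.R. Meyer, Absolute value equations, *Linear Algebra Appl.* 419 (2006). For the quadratic program associated with a monotone problem, see [9].

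[16] C. Musco and C. Musco, Randomized block Krylov methods for stronger and faster approximate singular value decomposition, in *Proc. NeurIPS*, 2015.

[17] Y. Nesterov, Gradient methods for minimizing composite functions, *Math. Program.* 140 (2013).

[18] P.M. Pardalos and S.A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optim.* 1 (1991).

[19] S.A. Vavasis, Approximation algorithms for indefinite quadratic programming, *Math. Program.* 57 (1992).

[20] S.A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.* 3 (1993).

[21] E. Winston and J.Z. Kolter, Monotone operator equilibrium networks, in *Proc. NeurIPS*, 2020.

[22] W. Wu and C. Fang, Randomized matvec lower bounds for simplex-based matrix games, arXiv:2610.02095, 2026.
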